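\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\NN}{\mathbb{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\begin{document}

\title{Single-Nomination Impartial Selection above a Quota\\
with an Optimal Margin via Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a group selects one of its members from nominations cast by the members
themselves, the selection is impartial if nobody can affect whether they are
selected. We study deterministic mechanisms for $n$ members who cast at most one
nomination each. For every quota $T$, we give an impartial mechanism that never
selects a member with fewer than $T$ nominations and does select whenever some
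member has at least $T+2$. This margin of two is optimal when $n\geq 4T$. The
margin that follows from published work is $O(\sqrt n)$. As a consequence we
obtain, for every $\varepsilon>0$, an impartial mechanism whose additive loss is
$O(1/\varepsilon)$, independently of $n$, unless the maximum number of nominations
lies in a fixed periodic set of density at most $\varepsilon$. In the excluded
cases the loss is $O(\sqrt n+1/\varepsilon)$; we do not obtain a constant loss on
all instances.
\end{abstract}

\section{Introduction}

A committee that elects its chair, or an academy that gives a prize to one of its
fellows, asks the same people to be voters and candidates. A member who could win
then has a reason to withhold support from a close rival. Holzman and
Moulin~\cite{HM13} and Alon et al.~\cite{AFPT11} proposed to remove this incentive
by design. They describe the nominations by a directed graph and call a mechanism
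\emph{impartial} if the outgoing edges of a vertex have no effect on whether that
vertex is selected. We consider the plurality setting, in which there are $n$
vertices and each has at most one outgoing edge.

The quality of a deterministic mechanism is commonly measured by its \emph{additive
loss}, the difference between the maximum indegree $\Delta$ and the indegree of the
selected vertex~\cite{CCP22}. Cembrano, Fischer, Hannon, and Klimm~\cite{CFHK24}
gave an impartial mechanism with loss at most $\sqrt{7.25n}$, showed that a loss
of~$3$ cannot be avoided when $n\geq10$, and asked where between these bounds the
truth lies. We know of no published improvement of either bound.

Their mechanism, like the supermajority rules that preceded it~\cite{HM13,Mac20},
has a \emph{quota}: it never selects a vertex with indegree below a given number
$T$, and it may select nobody. If $T>n/2$, at most one vertex meets the quota, and
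it can be selected whenever it exists. For smaller quotas impartiality forces a
mechanism to refuse in some cases where the quota is met. Say that a mechanism has
\emph{margin} $\gamma$ if it selects whenever $\Delta\geq T+\gamma$. A mechanism
with loss at most $\alpha$ yields margin $\alpha$ for every quota, by discarding
winners below the quota, so the known margin is $O(\sqrt n)$. The square root has
a simple source. The mechanism of Cembrano et al.\ uses a quota and a margin of
order $\sqrt n$, so that only $O(\sqrt n)$ vertices are in contention and all their
nominations can be ignored. The difficulty in doing better is to handle a number
of contenders that is far larger than the margin.

\subsection{Our Contribution}

We determine the optimal margin. For every $n$ and $T$ there is a deterministic
impartial mechanism for plurality with quota $T$ and margin~$2$
(Theorem~\ref{thm:quota}), and margin~$1$ is impossible when $n\geq4T$
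(Theorem~\ref{thm:lower}). For $T=1$, the mechanism selects only nominated vertices
and does select as soon as some vertex has three nominations. With unbounded
outdegrees, even $n-1$ nominations are not enough for this~\cite{CFHK24}.

Combining mechanisms with different quotas gives constant additive guarantees. For
every period $P$, there is an impartial mechanism with loss at most $P$ on all
graphs whose maximum indegree avoids three consecutive residues modulo $P$, which
can be chosen freely, and with loss at most $3\lceil\sqrt n\rceil+P+3$ on all other
graphs (Theorem~\ref{thm:additive}). Impartiality holds on all graphs. For constant
$P$ the mechanism thus keeps the worst-case order of the known bound, and replaces
it by a constant for all but a $3/P$ fraction of the values of $\Delta$. We also
obtain two impartial mechanisms such that, on every graph, at least one of them has
loss at most~$4$ (Corollary~\ref{cor:shifts}). We do not close the gap in the
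worst-case loss: whether a single deterministic mechanism can have constant loss on
all graphs is not settled here.

The mechanism is based on kernels of the nomination graph. A kernel is,
essentially, a set of vertices that meet the quota exactly when the nominations
cast by that set are ignored. Members of a kernel cannot affect its being a kernel,
but a graph may have exponentially many kernels, two for each of certain even
cycles. We resolve this ambiguity by playing contenders against each other in
pairs, with a parity deciding which of the two must disclose its nomination. As a
result, a nomination for one vertex may cause the selection of another. This
feature is necessary: without it, every impartial mechanism has margin at least
$\lfloor\log_2(n/T)\rfloor$ (Theorem~\ref{thm:direct}).

\subsection{Related Work}

The closest work is that of Cembrano et al.~\cite{CFHK24}. We take from it the idea
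of deleting the outgoing edges of vertices above a threshold, and the four-vertex
example behind our lower bound. Holzman and Moulin~\cite{HM13} showed that an
impartial mechanism that always selects must sometimes select a vertex without
nominations or pass over a vertex nominated by everyone else. Supermajority rules
were characterized by Mackenzie~\cite{Mac20}.

Better guarantees are known under several relaxations. For randomized mechanisms,
multiplicative guarantees were given by Alon et al.~\cite{AFPT11}, Fischer and
Klimm~\cite{FK15}, Bousquet et al.~\cite{BNV14}, and Cembrano, Fischer, and
Klimm~\cite{CFK23}. Caragiannis et al.~\cite{CCP22} achieved an expected additive
loss of $O(\sqrt n)$ for plurality. Tamura and Ohseto~\cite{TO14} showed that a
loss of one is possible if two vertices may be selected; see also~\cite{CFK22}.
Other work gives the mechanism a prior distribution~\cite{CCP23} or a predicted
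winner~\cite{CFK25}. Our mechanisms are deterministic, select at most one vertex,
and need no such information.

Kernels of directed graphs go back to von Neumann and Morgenstern~\cite{vNM44}, and
the role of odd cycles in their existence to Richardson~\cite{Ric53}. We use a
threshold version of the notion. Coordinating through a parity is familiar from
hat-guessing puzzles. The proof of Theorem~\ref{thm:direct} follows the standard
knockout argument from online load balancing~\cite{ANR95}.

\section{Preliminaries}

Let $\NN$ be the set of positive integers and $[n]=\{1,\dots,n\}$. We write
$\calG_n(1)$ for the set of loopless directed graphs $G=(N,E)$ with $N=[n]$ in
which every vertex has at most one outgoing edge. In such a graph the cycles are
pairwise disjoint and no edge leaves a cycle. We denote the indegree of $v$ by
$\delta^-(v,G)$ and the maximum indegree by $\Delta(G)$. For $A\subseteq N$, the
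graph $G_{-A}$ is obtained by deleting the outgoing edges of the vertices in $A$,
and $G_{-v}=G_{-\{v\}}$. The \emph{excess} of $G$ over $T$ is
\[
  e_T(G)=\sum_{v\in N}\max\{\delta^-(v,G)-T,\,0\}.
\]
The excess is nonincreasing in $T$, is at least $\Delta(G)-T$, and is zero if and
only if $\Delta(G)\leq T$. Deleting an edge lowers it by at most one.

A \emph{mechanism} $f$ maps each $G\in\calG_n(1)$ to a set $f(G)\subseteq N$ with
$|f(G)|\leq1$. It is \emph{impartial} if $v\in f(G)$ and $G'_{-v}=G_{-v}$ imply
$v\in f(G')$. Its \emph{loss} on $G$ is
$\Delta(G)-\sum_{v\in f(G)}\delta^-(v,G)$, so the loss is $\Delta(G)$ if nobody is
selected. It is \emph{$\alpha$-additive} on a set of graphs if its loss on each of
them is at most $\alpha$. For $T\in\NN$ and an integer $\gamma\geq0$, it has
\emph{quota} $T$ if $\delta^-(v,G)\geq T$ whenever $v\in f(G)$, and \emph{margin}
$\gamma$ for this quota if $f(G)\neq\emptyset$ whenever $\Delta(G)\geq T+\gamma$.
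Our positive results apply by restriction to the setting without abstentions.

\section{Selection from Kernels}
\label{sec:kernels}

Consider first the quota $T=1$ and two vertices. If $2$ is selected when $(1,2)$ is
the only edge, and $1$ is selected when $(2,1)$ is the only edge, then impartiality
requires both to be selected when they nominate each other. So one of the two
graphs with a single edge must go without a winner. With many such pairs it may
seem that we must refuse in graphs with many nominated vertices who have not yet
voted, and their nominations could then pile up on a single vertex. However, two
pairs can help each other, as the following table of winners shows.
\[
\begin{array}{c|ccc}
 & 3\to4 & 3\leftrightarrow4 & 4\to3\\ \hline
1\to2 & 2&3&3\\
1\leftrightarrow2 & 2&\text{none}&1\\
2\to1 & 4&4&1
\end{array}
\]
The first pair supplies the winner when the two single edges have the same
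direction, and the second pair does so when their directions differ. Every winner
remains the winner after returning its nomination. The only graph without a winner
is the one in the center, where no nomination is left to be cast. Our main result
extends this pattern to all graphs and all quotas.

\begin{theorem}
\label{thm:quota}
For all $n,T\in\NN$, there is an impartial mechanism $f_T$ on $\calG_n(1)$ with
quota $T$ that selects a vertex whenever $e_T(G)\geq2$. In particular, $f_T$ has
margin~$2$.
\end{theorem}

Fix $T$ and $G$, and write $d_A(v)=\delta^-(v,G_{-A})$. We call $A\subseteq N$ a
\emph{kernel} of $G$ if
\begin{enumerate}[label=(K\arabic*)]
\item $d_A(v)\geq T$ for every $v\in A$, and
\item every $v\notin A$ either has $d_A(v)\leq T-1$, or lies on an odd cycle of
$G_{-A}$ all of whose vertices $w$ have $d_A(w)=T$.
\end{enumerate}
Both conditions refer only to $A$ and $G_{-A}$. A kernel therefore remains a kernel
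when one of its members changes its outgoing edge. The exception in (K2) ensures
that a kernel exists. An even cycle has two \emph{sides}, each consisting of every
second vertex. The next lemma, proved in Appendix~\ref{app:kernels}, describes all
kernels.

\begin{lemma}
\label{lem:kernels}
There are a set $A^0\subseteq N$ and a collection of even cycles of $G$ disjoint
from $A^0$, called \emph{switches}, such that the kernels are exactly the unions of
$A^0$ with one side of each switch. Moreover:
\begin{enumerate}[label=(\roman*)]
\item if $v$ is not on a switch, then $d_A(v)$ is the same for all kernels $A$;
\item for every kernel $A$, the switches are exactly the cycles that alternate
between vertices in $A$ with $d_A=T$ and vertices outside $A$ with $d_A=T-1$.
\end{enumerate}
\end{lemma}

We now describe a procedure that is given a kernel $A$ and the graph $G_{-A}$. It
learns the outgoing edge of a vertex of $A$ only by \emph{reading} that vertex, and
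it never returns a vertex it has read.

Let $R$ be the set of vertices from which $A$ can be reached in $G_{-A}$, including
$A$ itself. For $v\in R$, let $h(v)$ be the vertex of $A$ that is reached from $v$,
and let $\sigma(v)\in\{0,1\}$ be the parity of the distance from $v$ to $h(v)$.
This parity plays the role of the direction in the table. All of $R$, $h$, and
$\sigma$ can be computed without reading any vertex.

For $a,a'\in A$, we call $a'$ the \emph{successor} of $a$ if $G$ has edges $(a,z)$
and $(z,a')$ for some $z\notin A$ with $d_A(z)=T-1$. A vertex has at most one
successor, possibly itself, which is found by reading it. A \emph{chain} is a
nonempty sequence of distinct vertices of $A$ in which each vertex but the first is
the successor of the previous one. We identify a chain with its set of vertices
when convenient.

Given disjoint chains $X$ and $Y$ and a set $Z\subseteq A$, the subroutine
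$\textsc{Extend}(X,Y,Z)$ repeats the following step. It reads the last vertex $a$
of $X$ and returns
\begin{itemize}
\item \textsf{joined}, if the successor of $a$ is the first vertex of $Y$;
\item \textsf{closed}, if the successor of $a$ is the first vertex of $X$;
\item \textsf{ended}, if $a$ has no successor or its successor is any other vertex
of $X\cup Y\cup Z$.
\end{itemize}
If none of these applies, it appends the successor to $X$ and continues.

The procedure is given as Algorithm~\ref{alg:main}. In each \emph{round} it
compares its current chain with a new contender, and the parities decide which of
the two is read. If that one leads nowhere, the other wins. If it leads to the
start of the other, the two are merged. If both lie on cycles, both cycles are
retired into the set $Z$ and a new \emph{phase} begins. If only the one that was
read lies on a cycle, the kernel is rejected, and the decision is left to a kernel
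that uses the other side of this cycle.

\begin{algorithm}[t]
\SetAlgoNoLine
\KwIn{Graph $G\in\calG_n(1)$ and kernel $A$ of $G$.}
\KwOut{A vertex of $A$, \textsf{rejected}, or \textsf{exhausted}.}
\lIf{some $a\in A$ has $d_A(a)>T$}{\textbf{return} the smallest such $a$}
$Z\gets\emptyset$\;
\While(\tcp*[f]{one phase}){$Z\neq A$}{
  $u\gets\min\{v\in R: h(v)\notin Z\}$ and $Q\gets(h(u))$\;
  \Repeat(\tcp*[f]{one round}){$r=\textsf{closed}$}{
    \lIf{$Z\cup Q=A$}{\textbf{return} \textsf{exhausted}}
    $m\gets\min\{v\in R: h(v)\notin Z\cup Q\}$ and $Q'\gets(h(m))$\;
    \leIf{$\sigma(m)=\sigma(u)$}{$(X,Y)\gets(Q',Q)$}{$(X,Y)\gets(Q,Q')$}
    $r\gets\textsc{Extend}(X,Y,Z)$\;
    \lIf{$r=\textsf{ended}$}{\textbf{return} the last vertex of $Y$}
    \lIf{$r=\textsf{joined}$}{$Q\gets X$ followed by $Y$}
  }
  \lIf{$\textsc{Extend}(Y,X,Z)\neq\textsf{closed}$}{\textbf{return} \textsf{rejected}}
  $Z\gets Z\cup X\cup Y$\;
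}
\textbf{return} \textsf{exhausted}
\caption{Selection from a kernel with quota $T$}
\label{alg:main}
\end{algorithm}

The algorithm terminates because $Z\cup Q$ grows in every round that does not lead
to a return. The main step in the analysis is to show that different kernels never
disagree.

\begin{lemma}
\label{lem:agreement}
For every graph $G\in\calG_n(1)$, Algorithm~\ref{alg:main} does not reject all
kernels, and it has the same output for all kernels that it does not reject.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kernels}, a vertex $a\in A$ with $d_A(a)>T$ is not on a switch,
and the set of such vertices is the same for all kernels. If this set is nonempty,
all kernels return its smallest element. So assume that $d_A(a)=T$ for every kernel
$A$ and every $a\in A$. We record three facts.
\begin{enumerate}[label=(F\arabic*)]
\item The cycles of the successor relation are exactly the sets $A\cap C$ for
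switches $C$. This is Lemma~\ref{lem:kernels}(ii). In particular, a chain that
enters a switch stays in it, and a chain can close only if its first vertex is on a
switch.
\item The set $R$ is the same for all kernels, and has a partition into a set $R^0$
and one set $R(C)$ for each switch $C$ with the following properties. For
$v\in R^0$, we have $h(v)\in A^0$, and $h(v)$ and $\sigma(v)$ do not depend on the
kernel. For $v\in R(C)$, we have $h(v)\in C$, the values $h(v)$ and $\sigma(v)$
depend only on the side of $C$, and the two sides give different values of
$\sigma(v)$.

To see this, follow the edges of $G$ from $v$ until they first meet $A^0$ or a
switch, which happens if and only if $v\in R$. If they meet a switch at $w$, then
$h(v)=w$ for the side containing $w$, and $h(v)$ is the out-neighbor of $w$ for the
other side.
\item Let $a\in A^0$. If the walk of length two from $a$ exists and ends on a switch
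$C$, then the successor of $a$, and whether there is one, depend only on the side
of $C$, and any successor lies on $C$. Otherwise they do not depend on the kernel,
and any successor lies in $A^0$. This follows from Lemma~\ref{lem:kernels}.
\end{enumerate}

We compare the runs of the algorithm for all kernels. In each run, $Z$ is a union
of sets $A\cap C$, and we call the corresponding switches \emph{retired}.

\begin{claim}
\label{claim:extend}
Suppose that the runs for some kernels call $\textsc{Extend}(X,Y,Z)$ in a round
with the same chains $X$ and $Y$ and the same retired switches. Then the result is
the same in all these runs, and if it is \textsf{joined}, so is the merged chain.
\end{claim}

\begin{proof}
The kernels all contain $X\cup Y$, so they use the same side of every switch that
meets $X\cup Y$. By (F1) and (F3), the executions coincide unless they read a
vertex $a\in A^0$ whose walk of length two ends on some other switch $C$. In that
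case the first vertex of $X$ is in $A^0$, and $C$ contains no vertex of $Y$. In each
execution, either $a$ has no successor, or its successor is in $Z$, or $X$ enters
$C$ and goes around it until it meets itself at a vertex other than its first. The
result is \textsf{ended} in all three cases.
\end{proof}

Suppose that all runs start a phase with the same retired switches, as they do for
the first phase. By (F2), either all of them have $Z=A$ and are exhausted, or all
of them choose the same vertex $u$. We show that in the latter case either all runs
retire the same two further switches, or the conclusion of the lemma holds. This
proves the lemma by induction.

Say that the runs are \emph{aligned at} a chain $Q$ if the first vertex of $Q$ is in
$A^0$, the kernels that do not contain $Q$ have been rejected, and the kernels that
contain $Q$, of which there is at least one, all start a round of the present phase
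with the chain $Q$.

\begin{claim}
\label{claim:aligned}
If the runs are aligned at some chain, then the conclusion of the lemma holds.
\end{claim}

\begin{proof}
Consider the kernels that contain $Q$. If $Q$ meets a switch, they use the same
side of it, and they use all combinations of sides of the other switches. Since
$h(u)\in Q$, they agree on $\sigma(u)$. By (F2), they also agree on the set
$\{v\in R:h(v)\notin Z\cup Q\}$. So either all of them are exhausted, or all choose
the same vertex $m$. There are two cases.

Assume first that $m\in R^0$, or that $m\in R(C)$ for a switch $C$ that meets $Q$.
Then the kernels agree on $h(m)$ and $\sigma(m)$, and hence on $X$ and $Y$. The
result is not \textsf{closed}. Indeed, $Q$ cannot close by (F1). The same holds for
$Q'$ if $m\in R^0$, and if $m\in R(C)$ then $Q'$ runs into $Q$ before it has gone
around $C$.

Assume now that $m\in R(C)$ for a switch $C$ that does not meet $Q$. By (F2), one
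side of $C$ gives $\sigma(m)=\sigma(u)$. For the kernels with this side, $X=Q'$
closes and $Y=Q$ does not, so they are rejected. The kernels with the other side
agree on $h(m)$ and have $X=Q$, which does not close.

In both cases some kernels remain, namely those that contain $Q$ and a common
vertex $h(m)$, and Claim~\ref{claim:extend} applies to them. If the result is
\textsf{ended}, they all return the last vertex of $Y$. If it is \textsf{joined},
they all obtain the same longer chain, which contains $Q$ and $h(m)$. Its first
vertex either is the first vertex of $Q$ or leads to that vertex along successors,
so it is in $A^0$ by (F1). The runs are thus aligned at the longer chain. As chains
have at most $n$ vertices, the claim follows.
\end{proof}

If $u\in R^0$, the runs are aligned at $(h(u))$ and we are done. So let $u\in R(C)$
for a switch $C$. Let $m^*$ be the smallest vertex of $R$ that lies neither in
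$R(C)$ nor in $R(C')$ for a retired switch $C'$, if there is one. As long as a run
chooses $m\in R(C)$, the chains $X$ and $Y$ are disjoint pieces of the same cycle
of the successor relation. The result is then \textsf{joined}, and $Q$ stays inside
$C$. These rounds depend only on the side of $C$. If $m^*$ does not exist, every run
is eventually exhausted. Otherwise every run reaches a round with $m=m^*$ and
$Q\subseteq C$.

If $m^*\in R(C')$ for a switch $C'$, then both chains close in every run,
regardless of the order in which they are extended. All runs thus retire $C$ and
$C'$.

Finally let $m^*\in R^0$. By (F2), one side of $C$ gives
$\sigma(u)\neq\sigma(m^*)$. For the kernels with this side, $X=Q$ closes and $Y=Q'$
does not, so they are rejected. The kernels with the other side all have the same
chains $X=Q'$ and $Y=Q$, and $X$ does not close. By Claim~\ref{claim:extend},
either they all return the same vertex, or they all obtain the same merged chain.
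This chain starts at $h(m^*)\in A^0$ and meets $C$, so the runs are aligned at it
and Claim~\ref{claim:aligned} applies.
\end{proof}

It remains to bound the indegrees when the algorithm runs out of contenders.

\begin{lemma}
\label{lem:exhausted}
If Algorithm~\ref{alg:main} returns \textsf{exhausted} for some kernel $A$ of $G$,
then $e_T(G)\leq1$.
\end{lemma}

\begin{proof}
Since the first line did not return a vertex, (K2) shows that $d_A(v)\leq T$ for
all $v\in N$. At termination, $A$ is the disjoint union of some cycles of the
successor relation and at most one chain. Let $A'$ be $A$ without the last vertex
of that chain, or $A'=A$ if there is no chain. The vertices of $A'$ have pairwise
distinct successors. They therefore nominate pairwise distinct vertices $z$, each
with $d_A(z)=T-1$. Adding their edges to $G_{-A}$ gives a graph with maximum
indegree at most $T$, and $G$ has at most one further edge.
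\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quota}]
Let $f_T(G)=\{v\}$ if Algorithm~\ref{alg:main} returns the vertex $v$ for some
kernel of $G$, and $f_T(G)=\emptyset$ if there is no such vertex. This is well
defined by Lemma~\ref{lem:agreement}. A returned vertex belongs to a kernel, so
$f_T$ has quota $T$ by (K1). If $f_T(G)=\emptyset$, then by
Lemma~\ref{lem:agreement} some kernel is exhausted, and $e_T(G)\leq1$ by
Lemma~\ref{lem:exhausted}.

For impartiality, let the algorithm return $v$ for the kernel $A$ of $G$. We first
check that it has not read $v$. This is clear if $v$ is returned in the first line.
At the start of every round, the vertices that have been read are those of $Z$ and
those of $Q$ except the last. The call $\textsc{Extend}(X,Y,Z)$ reads no vertex of
$Y$, so the last vertex of $Y$ is unread when it is returned.

Now let $G'_{-v}=G_{-v}$. Since $v\in A$, we have $G'_{-A}=G_{-A}$, so $A$ is a
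kernel of $G'$. The run on $G'$ and $A$ starts from the same information as the run
on $G$ and $A$, and receives the same answers when it reads vertices. It therefore
returns $v$, and $f_T(G')=\{v\}$.
\end{proof}

The mechanism can be evaluated in polynomial time. We start from any kernel.
Whenever the current kernel is rejected, we change the side of the switch on which
$X$ closed and run the algorithm again. By the proof of Lemma~\ref{lem:agreement},
the new run gets past the comparison at which the old one failed, and each such
comparison has a larger vertex $m$ than the one before.

\section{Constant Additive Guarantees for Most Maximum Indegrees}
\label{sec:additive}

If $\Delta(G)\geq3$ is known in advance, the mechanism $f_{\Delta(G)-2}$ has loss
at most~$2$. Without this knowledge, we run mechanisms for a sequence of quotas and
let each of them select only when its quota is the appropriate one.

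\begin{theorem}
\label{thm:additive}
Let $n,P\in\NN$ and $s\in[P]$. There is a mechanism that is impartial on
$\calG_n(1)$ and
\begin{enumerate}[label=(\roman*)]
\item $P$-additive on the graphs $G\in\calG_n(1)$ with
$\Delta(G)\not\equiv s+1,\,s+2,\,s+3\pmod P$, and
\item $(3\lceil\sqrt n\rceil+P+3)$-additive on all of $\calG_n(1)$.
\end{enumerate}
\end{theorem}

With $P=\lceil3/\varepsilon\rceil$, the values of $\Delta$ excluded in (i) have
density at most $\varepsilon$. The proof shows slightly more. A graph has to be
excluded only if its excess over some $T\equiv s\pmod P$ is $1$, $2$, or $3$. In
particular, no graph with at least four vertices of maximum indegree has to be
excluded.

Fix positive integers $T_1<T_2<\cdots$. Let $w_j$ be the mechanism that selects $v$
if and only if
\[
  f_{T_j}(G)=\{v\},\qquad e_{T_j}(G_{-v})\geq2,\qquad\text{and}\qquad
  e_{T_{j+1}}(G_{-v})=0 .
\]

\begin{lemma}
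\label{lem:windows}
Each $w_j$ is impartial and has quota $T_j$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item if $w_j(G)\neq\emptyset$, then $e_{T_j}(G)\geq2$ and $e_{T_{j+1}}(G)\leq1$,
so at most one of the mechanisms $w_j$ selects on any graph;
\item if $e_{T_j}(G)\geq3$ and $\Delta(G)\leq T_{j+1}$, then
$w_j(G)\neq\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
The mechanism $f_{T_j}$ is impartial and has quota $T_j$, and the other two
conditions do not involve the outgoing edge of $v$. Deleting that edge lowers each
excess by at most one and does not raise it. This gives the inequalities in (i),
which can hold for at most one $j$ because the excess is nonincreasing in $T$.
Together with Theorem~\ref{thm:quota}, it also gives (ii).
\end{proof}

Any union of the mechanisms $w_j$ is thus an impartial mechanism. This already has
several consequences.

\begin{corollary}
\label{cor:shifts}
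The following hold on $\calG_n(1)$ for every $n\in\NN$.
\begin{enumerate}[label=(\roman*)]
\item There are two impartial mechanisms such that, on every graph, at least one of
them has loss at most $4$.
\item For every $P\in\NN$, there is a list of $P$ impartial mechanisms such that,
on every graph, all but at most two of them have loss at most $P$.
\item For every nondecreasing unbounded $\varphi\colon\NN\to\NN$, there is an
impartial mechanism with loss at most $\varphi(\Delta(G))$ on every graph $G$ with
$\Delta(G)\geq1$ for which $\Delta(G)$ lies outside a set of density zero. This set
depends only on $\varphi$.
\end{enumerate}
\end{corollary}

\begin{proof}
Consider the union of all $w_j$ and a graph $G$ with
$\Delta(G)\notin\{T_j+1,T_j+2\}$ for all $j$. If $\Delta(G)\leq T_1$, the loss is at
most $T_1$. Otherwise $T_j+3\leq\Delta(G)\leq T_{j+1}$ for some $j$, and the loss is
at most $T_{j+1}-T_j$ by Lemma~\ref{lem:windows}. For (ii), take $T_j=s+(j-1)P$ for
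each $s\in[P]$. For (i), take $P=4$ and $s\in\{1,3\}$. For (iii), take $T_1=1$ and
$T_{j+1}=T_j+\varphi(T_j)$.
\end{proof}

By (ii), a lottery over $P$ deterministic impartial mechanisms has loss at most $P$
with probability at least $1-2/P$ on every graph. The number of random bits does
not depend on $n$.

For Theorem~\ref{thm:additive} we also need a default winner for the graphs on
which no $w_j$ selects. The default must not depend on the nomination of any vertex
that could be selected in its place. The following lemma, proved in
Appendix~\ref{app:default}, provides such a default. It is a continuous variant of
the threshold deletion of~\cite{CFHK24}.

\begin{lemma}
\label{lem:default}
Let $q=\lceil\sqrt n\rceil$. There is a map $g\colon\calG_n(1)\to N$ such that
$\delta^-(g(G),G)\geq\Delta(G)-q$ for all $G$, and $g(G')=g(G)$ whenever
$G'_{-v}=G_{-v}$ for a vertex $v$ with $\delta^-(v,G)\geq2q+2$.
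\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Let $T_j=s+(j-1)P$, and let $J$ be the smallest index with $T_J\geq3q+2$, so that
$T_J\leq3q+P+1$. Let $F^-$ be the union of the $w_j$ with $j<J$, and $F^+$ the union
of those with $j\geq J$. Given $G$, let $c=g(G)$ and define
\[
  f(G)=\begin{cases}
    F^-(G) & \text{if } e_{T_J}(G_{-c})\leq1,\\
    F^+(G_{-c}) & \text{if } e_{T_J}(G_{-c})\geq2 \text{ and } F^+(G_{-c})\neq\emptyset,\\
    \{c\} & \text{otherwise.}
  \end{cases}
\]

To prove impartiality, let $f(G)=\{v\}$ and $G'_{-v}=G_{-v}$. If the first case
applies to $G$, then $F^-(G')=\{v\}$. Lemma~\ref{lem:windows}(i) gives
$e_{T_J}(G')\leq1$, so the first case applies to $G'$ as well and $f(G')=\{v\}$.

In the other two cases $\Delta(G)>T_J\geq3q+2$, so $c$ has indegree at least
$2q+2$. The same holds for any vertex selected by $F^+$. Thus $g(G')=c$ by
Lemma~\ref{lem:default}. If $v=c$, then $G'_{-c}=G_{-c}$ and $f(G')=f(G)$. If
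$v\neq c$, then $F^+(G_{-c})=\{v\}$, and $F^+(G'_{-c})=\{v\}$ by impartiality of
$F^+$. Lemma~\ref{lem:windows}(i) then gives $e_{T_J}(G'_{-c})\geq2$, and again
$f(G')=\{v\}$.

For (ii), note that in the first case $\Delta(G)\leq T_J+2\leq3q+P+3$. In the second
case some $w_j$ selects on $G_{-c}$, so $\Delta(G)\leq T_{j+1}+2$ and the loss is at
most $P+2$. In the third case the loss is at most $q$.

For (i), the assumption implies that $e_{T_j}(G)\notin\{1,2,3\}$ for all $j$. If
$\Delta(G)\leq T_1$, the loss is at most $P$. Otherwise let $j$ satisfy
$T_j<\Delta(G)\leq T_{j+1}$, so that $e_{T_j}(G)\geq4$. If $j<J$, the first case
applies and $w_j$ selects on $G$. If $j\geq J$, then
$e_{T_J}(G_{-c})\geq e_{T_j}(G_{-c})\geq3$, so $w_j$ selects on $G_{-c}$ and the
second case applies. Either way the winner has indegree at least
$T_j\geq\Delta(G)-P$.
\end{proof}

The excluded graphs form thin layers between the ranges of consecutive quotas. A
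constant guarantee on all graphs would follow if one quota could hand over to the
next without such a layer. The obstacle is that the winner for one quota can
influence who the winner for the next quota is, and conversely. We leave this as
the main open problem.

\section{A Tight Impossibility Result for Quotas}

We now show that Theorem~\ref{thm:quota} is best possible. The proof adapts the
four-vertex example that Cembrano et al.~\cite{CFHK24} use for additive guarantees,
together with the averaging argument of Holzman and Moulin~\cite{HM13}.

\begin{theorem}
\label{thm:lower}
If $n\geq4T$, no impartial mechanism on $\calG_n(1)$ has quota $T$ and margin~$1$.
\end{theorem}

\begin{proof}
Suppose that $f$ is such a mechanism. Fix four vertices, give each of them $T-1$
nominators of its own, and leave all remaining vertices isolated. A \emph{pattern}
is a loopless graph on $\{a,b,c,d\}$ with outdegrees at most one. Each of the $24$
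bijections from $\{a,b,c,d\}$ to the four fixed vertices turns a pattern $H$ into a
graph in $\calG_n(1)$. Let $p(H,v)$ be the fraction of these bijections for which
$f$ selects the image of $v$. The values $p(H,\cdot)$ sum to at most one and are
invariant under automorphisms of $H$. By impartiality, $p(H,v)$ does not depend on
the outgoing edge of $v$.

Let $H$ have the edges $(a,b)$, $(b,c)$, $(c,a)$, and $(d,b)$. Then $b$ has indegree
$T+1$, and only $a$, $b$, and $c$ meet the quota, so
$p(H,a)+p(H,b)+p(H,c)=1$. If $a$ nominates $d$ instead, the pattern is a cycle of
length four, so $p(H,a)\leq1/4$. If $b$ nominates $a$ instead, the pattern has an
automorphism exchanging $a$ and $b$, so $p(H,b)\leq1/2$. If $c$ nominates $b$
instead, then $b$ is selected: without its own edge it has indegree $T+2$ and is
the only vertex that meets the quota. Hence $p(H,c)=0$, and the three values sum to
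at most $3/4$, a contradiction.
\end{proof}

Finally we explain why our mechanism needs indirect effects. Call a mechanism $f$
\emph{direct} if, whenever $f(G)=\emptyset$ and adding an edge $(u,v)$ to $G$ leads
to a selection, the selected vertex is $v$. Supermajority rules are direct. The
mechanism $f_T$ is not: in the table of Section~\ref{sec:kernels}, adding the edge
$(3,4)$ to the graph whose only edge is $(1,2)$ causes vertex $2$ to be selected.

\begin{theorem}
\label{thm:direct}
If $n\geq T$, every direct impartial mechanism on $\calG_n(1)$ with quota $T$ and
margin $\gamma$ satisfies $\gamma\geq\lfloor\log_2(n/T)\rfloor$.
\end{theorem}

\begin{proof}
Suppose that $f(G)=\emptyset$ and that $u$ and $v$ have no outgoing edges in $G$.
If adding $(u,v)$ and adding $(v,u)$ each led to a selection, the selected vertices
would be $v$ and $u$, respectively. By impartiality, both would then be selected
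when both edges are added. So one of the two edges can be added without causing a
selection, and its head still has no outgoing edge.

Let $j=\lfloor\log_2(n/T)\rfloor$. Start with $2^j$ vertices that have $T-1$
nominators each and no outgoing edges. Nobody meets the quota, so nobody is
selected. Split the $2^j$ vertices into pairs, add an edge within each pair in turn
without causing a selection, and repeat with the heads of these edges. After $j$
repetitions some vertex has indegree $T-1+j$ and still nobody is selected. Hence
$\gamma\geq j$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:kernels}}
\label{app:kernels}

If $v$ is not on a cycle, then neither are its in-neighbors, and (K1) and (K2)
require exactly that $v\in A$ if and only if $d_A(v)\geq T$. Processing these
vertices in a topological order determines uniquely which of them belong to $A$.

Now let $C$ be a cycle. For $v\in C$, let $v^-$ be its in-neighbor on $C$, and let
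$b(v)$ be the number of its in-neighbors that are neither on $C$ nor in $A$. The
number $b(v)$ has already been determined, and $d_A(v)$ equals $b(v)$ if $v^-\in A$
and $b(v)+1$ otherwise. The conditions for different cycles are thus independent.
The exception in (K2) applies to $C$ if and only if $C$ is odd, $C$ is disjoint
from $A$, and $b(v)=T-1$ for all $v\in C$. When it does not apply, the conditions
on $C$ are that $v\in A$ if and only if $d_A(v)\geq T$.

Suppose that $b(v)\neq T-1$ for some $v\in C$. Then the exception does not apply,
and $v\in A$ if and only if $b(v)\geq T$, regardless of $v^-$. Going around the
cycle from $v$ gives a unique solution.

Suppose instead that $b(v)=T-1$ for all $v\in C$. Unless the exception applies, the
conditions say that $v\in A$ if and only if $v^-\notin A$. If $C$ is odd this is
impossible, and the unique solution is $A\cap C=\emptyset$. If $C$ is even, the
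solutions are its two sides.

Let the switches be the even cycles with $b(v)=T-1$ throughout, and let $A^0$
consist of the vertices outside the switches that were found to belong to $A$. This
gives the description of the kernels. Part (i) holds because a vertex outside the
switches has no in-neighbor on a switch. For (ii), on a cycle that alternates
between $A$ and its complement we have $d_A(v)=b(v)+1$ for $v\in A$ and
$d_A(v)=b(v)$ for $v\notin A$. The stated condition is therefore equivalent to
$b(v)=T-1$ throughout.\qed

\section{Proof of Lemma~\ref{lem:default}}
\label{app:default}

Let $\psi(t)=1$ for $t\leq q$ and $\psi(t)=0$ for $t\geq q+2$, and let $\psi$ be
linear in between. For $y\in[0,1]^N$, let $z_v(y)=\sum_{(u,v)\in E}y_u$ and
$\Phi(y)_v=\psi(z_v(y))$. Since $\psi$ is $\frac12$-Lipschitz and outdegrees are at
most one,
\[
  \|\Phi(y)-\Phi(y')\|_1\leq\frac12\sum_{(u,v)\in E}|y_u-y'_u|
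  \leq\frac12\|y-y'\|_1 .
\]
Thus $\Phi$ has a unique fixed point $y$. Let $g(G)$ be the smallest vertex that
maximizes $z_v(y)$.

A vertex $u$ with $y_u<1$ has indegree greater than $q$, so there are at most
$n/q\leq q$ such vertices. It follows that
$\delta^-(v,G)-q\leq z_v(y)\leq\delta^-(v,G)$ for all $v$, and hence
$\delta^-(g(G),G)\geq\Delta(G)-q$. If $\delta^-(v,G)\geq2q+2$, then
$z_v(y)\geq q+2$ and $y_v=0$. Changing the outgoing edge of $v$ then changes none
of the values $z_w(y)$. So $y$ is also the fixed point for the new graph, and $g$
is unchanged.\qed

\end{document}
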